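# Closures of Radial-Basis-Function Networks and Spectral Synthesis for Cones

Claude

*Autonomous unpublished manuscript*

When radial-basis-function networks with an integrable kernel $K$ on $\Re^r$ are not universal in $L^1$, every function they approximate has a Fourier transform that vanishes on a certain cone. We show that this necessary condition is sufficient for every kernel in the plane, and that it can fail to be sufficient in every higher dimension. The extent of the failure is determined exactly. The convolution of any $r-1$ functions that meet the condition can be approximated, and $r-1$ cannot be replaced by $r-2$.

## 1 Introduction

The subject of this paper is the set of functions that a family of radial-basis-function networks approximates when it does not approximate everything.

The following notation is used throughout. We take $r\ge2$. Functions and weights are complex unless stated otherwise; for a real kernel and a real target, real weights are obtained by taking real parts. The Fourier transform is $\hat f(\xi)=\int f(x)e^{-2\pi i\langle x,\xi\rangle}dx$, and $f^{*j}$ is the convolution of $j$ copies of $f$. The transforms of finite measures form a Banach algebra $B$, with $\|\cdot\|_B$ the total variation of the measure. The transforms of integrable functions form a closed ideal $A$ of $B$. Composition with a linear map does not increase $\|\cdot\|_B$. A *cone* is a set closed under multiplication by nonnegative scalars.

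For $K\in L^1(\Re^r)$, not necessarily radially symmetric, $S_1(K)$ is the family of networks

$$\sum_{i=1}^M w_i\,K\left(\frac{x-z_i}{\sigma_i}\right),\qquad \sigma_i>0,\quad z_i\in\Re^r,$$

and $\overline S_1(K)$ is its closure in $L^1(\Re^r)$. The *zero cone* of $K$ is the closed cone

$$\Gamma(K)=\{\xi:\hat K(\sigma\xi)=0\text{ for all }\sigma>0\}.$$

For a closed set $\Gamma$, let $I(\Gamma)$ consist of the $f\in L^1$ with $\hat f=0$ on $\Gamma$. Let $J(\Gamma)$ be the closure of the set of $f\in L^1$ with $\hat f=0$ near $\Gamma$. A closed translation-invariant subspace of $L^1$ is a convolution ideal. If $\Gamma$ is the set of common zeros of its transforms, it lies between $J(\Gamma)$ and $I(\Gamma)$ (Rudin 1962, Sections 7.1 and 7.2). In particular,

$$J(\Gamma(K))\subset\overline S_1(K)\subset I(\Gamma(K)).\tag{1}$$

Park and Sandberg (1993) proved that $S_1(K)$ is dense in $L^1$ exactly when $\int K\neq0$, that is, when $\Gamma(K)$ is empty. The proof of their Theorem 4 rests on the fact that $\overline S_1(K)=I(\Gamma(K))$ also when $\Gamma(K)=\{0\}$. Their hypothesis excludes all larger cones. We ask what happens for those: *does the zero cone still determine what the networks can approximate?*

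In $L^2$ the corresponding closures were described by Gosselin (1974). In $L^1$ the question is one of spectral synthesis. Malliavin's theorem gives closed sets with $I\ne J$ in every dimension (see Rudin 1962, Chapter 7). Warner (1987) studied the weaker property that a fixed convolution power of each member of $I$ lies in $J$. This property holds for spheres (Varopoulos 1966) and for certain smooth hypersurfaces (Müller 1982), but fails for general closed sets (Parthasarathy and Varma 1991). Among cones, light cones of high dimension are known to have $I\neq J$ (see Shulman *et al.* 2019, Section 3).

We show that every closed cone in $\Re^r$, however irregular, has Warner's property, and that the best exponent valid for all of them is $r-1$.

## 2 Approximation Results

Put $d=r-1$. On the half-space $H=\{\xi=(\xi',\rho)\in\Re^d\times\Re:\rho>0\}$ we write $t=\xi'/\rho$.

Both main proofs use a norm on functions of $t$. An *atom* on $\Re^d$ is a function $\exp(-|\ell_1(t)|-\dots-|\ell_d(t)|)$, where the $\ell_j$ are real affine functions, possibly constant. A *test measure* is a finitely supported complex measure whose integral against every atom has modulus at most 1. Define

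$$\|h\|_*=\sup\left\{\left|\int h\,d\tau\right|:\tau\text{ is a test measure}\right\}.$$

Let $\mathcal R$ be the real vector space of finite sums of functions

$$k(t)=\int_{\Re^r}f(x)\,\psi(\langle x,(t,1)\rangle)\,dx,\tag{2}$$

where $f$ is real and integrable and $\psi$ is a real Schwartz function. By Lemma 1 (in the appendix), $\phi(\xi)k(t)\in A$ whenever $k\in\mathcal R$ and $\phi\in C_c^\infty(H)$.

**Theorem 1.** *Let $\Gamma$ be a closed cone in $\Re^r$ and let $f_1,\dots,f_{r-1}\in I(\Gamma)$. Then $f_1*\dots*f_{r-1}\in J(\Gamma)$. In particular, this convolution belongs to $\overline S_1(K)$ for every integrable $K$ with zero cone $\Gamma$.*

**Proof.** We may assume that $\Gamma$ is nonempty. Let $\hat J\subset A$ be the set of transforms of members of $J(\Gamma)$, let $E=\{t:(t,1)\in\Gamma\}$, and let $\phi\in C_c^\infty(H)$.

*Step 1.* Suppose that $k\in\mathcal R$ vanishes on $E$, and put $\kappa(\xi)=\rho k(t)$. On the support of $\phi$, $\kappa$ agrees with a member of $A$. Hence $\mu\mapsto\phi e^{2\pi i\mu\kappa}$ is a continuous map from $\Re$ into $A$. Lemma 3 (in the appendix) gives

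$$\|\phi e^{2\pi i\mu\kappa}\|_B=o(|\mu|^d)\qquad\text{as }|\mu|\to\infty.$$

Choose $F\in C_c^\infty(\Re)$ with $F(s)=s^d$ for $|s|\le1$. By dominated convergence,

$$\|\phi\,\epsilon^dF(\kappa/\epsilon)\|_B\le\int|\hat F(\mu)|\,\epsilon^d\,\|\phi e^{2\pi i\mu\kappa/\epsilon}\|_B\,d\mu\to0\qquad\text{as }\epsilon\to0.$$

The function $\phi\,[\kappa^d-\epsilon^dF(\kappa/\epsilon)]$ is supported in the compact set $\operatorname{supp}\phi\cap\{|\kappa|\ge\epsilon\}$, which misses $\Gamma$. Thus $\phi\kappa^d\in\hat J$. Replacing $\phi$ by $\rho^{-d}\phi$ and polarizing, we obtain

$$\phi\,k_1(t)\cdots k_d(t)\in\hat J\tag{3}$$

for all $k_j\in\mathcal R$ that vanish on $E$. By multilinearity, the same holds for such $k_j$ in $\mathcal R+i\mathcal R$.

*Step 2.* Let $f\in I(\Gamma)$. Since dilation is continuous in $L^1$, $\hat f$ is a limit in $A$ of functions

$$\Phi(\xi)=\int_0^\infty\hat f(s\xi)\,\zeta(s)\,\frac{ds}s,\qquad\zeta\in C_c^\infty(0,\infty).$$

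Write $\zeta(s)=\int Z(\lambda)s^{i\lambda}d\lambda$, where $Z$ is a Schwartz function. Choose $\chi\in C_c^\infty(0,\infty)$ so that $\chi(s)\zeta(s/\rho)=\zeta(s/\rho)$ whenever $\xi\in\operatorname{supp}\phi$. The substitution $s\to s/\rho$ gives

$$\phi\,\Phi=\int Z(\lambda)\,\phi\,\rho^{-i\lambda}k_\lambda(t)\,d\lambda,\qquad k_\lambda(t)=\int\hat f(st,s)\chi(s)s^{i\lambda-1}ds.\tag{4}$$

Each $k_\lambda$ vanishes on $E$. It has the form 2 with $\psi$ the transform of $\chi(s)s^{i\lambda-1}$, so it lies in $\mathcal R+i\mathcal R$. By Lemma 1, $\lambda\mapsto\phi\rho^{-i\lambda}k_\lambda$ is continuous into $A$ and grows at most polynomially. The first integral in 4 therefore converges in $A$.

Multiply $d$ such integrals, use 3, and pass to the limit. This gives $\phi^d\hat f_1\cdots\hat f_d\in\hat J$. Since $\phi$ can equal 1 on any given compact subset of $H$, it follows that

$$\phi\,\hat f_1\cdots\hat f_d\in\hat J\tag{5}$$

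for all $\phi\in C_c^\infty(H)$.

*Step 3.* By rotations and a partition of unity, 5 holds for all $\phi\in C_c^\infty(\Re^r\setminus\{0\})$. Take $\phi_n(\xi)=\phi_0(\xi/n)-\phi_0(n\xi)$, where $\phi_0\in C_c^\infty(\Re^r)$ equals 1 near the origin. Because $0\in\Gamma$, we have $\int f_1=0$, and so $\phi_n\hat f_1\to\hat f_1$ in $A$. Thus $\hat f_1\cdots\hat f_d\in\hat J$. The last assertion follows from 1. □

For $r=2$, Theorem 1 says that $I(\Gamma)=J(\Gamma)$. The common zeros of the transforms of a dilation-invariant space form a cone, so we have the following.

**Theorem 2.** *Let $K,f\in L^1(\Re^2)$. Then $f\in\overline S_1(K)$ if and only if $\hat f=0$ on $\Gamma(K)$. More generally, the closed subspaces of $L^1(\Re^2)$ invariant under translations and positive dilations are exactly the spaces $I(\Gamma)$ with $\Gamma$ a closed cone.*

We next show that Theorem 1 is sharp in every dimension.

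**Theorem 3.** *For each $r\ge3$ there is a real, even $K\in L^1(\Re^r)$, with $\hat K$ compactly supported, such that $K^{*(r-2)}\notin J(\Gamma(K))$.*

**Proof.** Let $N=r-2$, so that $d=N+1$. We construct functions $k_1,\dots,k_N$ on a product of $d$ Cantor sets, together with signed measures $T_n$. The measures concentrate near the common zeros of the $k_l$, and yet $\int k_1\cdots k_N\,dT_n$ has a nonzero limit. We then embed the product in $\Re^d$ so that the $T_n$ define uniformly bounded functionals on $L^1(\Re^r)$. The use of products of Cantor sets is in the spirit of Varopoulos (1967). The embedding was suggested by the stretched grids of Bukh *et al.* (2011).

Set $Q=4N(N+5)$ and $P=2NQ$. Let $m\ge8$ be a power of 2, and write $\beta=m^{P+1}=2^b$. Take $m$ so large that $m\ge2b+3$. Choose a set $V$ of $m$ integers containing $0,\pm1,\pm2,\pm4,\dots,\pm\beta$, and a bijection $v:\mathbb Z_m\to V$.

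*Step 1: two measures with the same marginals.* Write $[x,y,z]$ for a unit mass on $V^3$, and put

$$D_a=[2a,0,-2a]-[a,a,-2a]+[0,a,-a]-[a,0,-a].$$

The first marginal of $D_a$ is $[2a]-2[a]+[0]$, and the other two are zero. By telescoping, the measures

$$\nu_0=\beta[1,0,0]-(\beta-1)[0,0,0]+\sum_{j=0}^{b-1}2^{b-1-j}D_{2^j},\qquad\nu_1=[\beta,0,0]$$

have the same three marginals. Each has total mass 1 and total variation at most $6\beta$. The sum of the coordinates is 0 or 1 on the support of $\nu_0$, and is $\beta$ on the support of $\nu_1$. For all other integers $s$, put $\nu_s=\nu_1$.

*Step 2: the functions and the measures.* Let $\Omega$ be the compact space of arrays of digits $\omega_{c,j}\in\{0,\dots,m-1\}$, with $0\le c\le N$ and $j\ge1$. Let $d\omega$ be the uniform product probability. For $1\le l\le N$ and $i\ge1$, define a triple of variables

$$U_{l,i}=\Big(v(\omega_{l,Pi}),\ \ v(\omega_{l,(P-Q)i+1}+\omega_{0,Qi+l}),\ \ v(\omega_{0,Pi+N+l})\Big),$$

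with addition modulo $m$. Since $P$ and $Q$ are multiples of $2N$, no digit is used twice. All these variables are therefore independent and uniform on $V$.

Let $\Sigma_{l,i}$ be the sum of the entries of $U_{l,i}$. Put $s_{l,0}=0$ and $s_{l,i}=\Sigma_{l,i}-\beta s_{l,i-1}$, and define

$$k_l=\sum_{i=1}^\infty(-\beta)^{-i}\Sigma_{l,i},\qquad dT_n=\prod_{l=1}^N\prod_{i=1}^n\Big(m^3\nu_{s_{l,i-1}}(\{U_{l,i}\})\Big)\,d\omega.$$

By induction, $s_{l,i}\in\{0,1\}$ on the support of $T_n$ for $i\le n$. The $n$th partial sum of $k_l$ is $(-\beta)^{-n}s_{l,n}$. Hence

$$|k_l|\le C\beta^{-n}\quad\text{on }\operatorname{supp}T_n.\tag{6}$$

Every $\nu_s$ has mass 1 and gives the coordinate sum the integral $\beta$. Integrating the triples in decreasing order of $i$, and using independence for different $l$, we obtain

$$\int k_1\cdots k_N\,dT_n\to\Big(\sum_{i\ge1}(-\beta)^{-i}\beta\Big)^N=\Big(\frac{-\beta}{\beta+1}\Big)^N\neq0.\tag{7}$$

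*Step 3: a bound on boxes.* A *box* $R\subset\Omega$ is obtained by prescribing the first $n_c\ge0$ digits of each row $c$. We claim that

$$|T_n(R)|\le1\quad\text{for all }n\text{ and all boxes }R.\tag{8}$$

Put $L=n_0+\dots+n_N$. Call an entry of $U_{l,i}$ *fixed* if all the digits it uses are prescribed. Conditionally on $R$, the other entries remain independent and uniform. If $U_{l,i}$ has a fixed entry, then $Pi\le L$.

Let $i_l$ be the largest $i\le n$ for which $U_{l,i}$ has at least two fixed entries, or 0 if there is none. Conditionally on $R$, integrate the factors with $i>i_l$ in decreasing order. A factor with no fixed entry gives 1. A factor with one fixed entry gives 0 or $m$, and this value does not depend on $s_{l,i-1}$, because the marginals agree. Each remaining factor has modulus at most $6\beta m^3\le m^{P+5}$. Therefore

$$|T_n(R)|\le m^{-L+NL/P+(P+5)\sum_l i_l}.\tag{9}$$

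If two entries of $U_{l,i}$ are fixed, then either $n_l\ge Pi$ and $n_0\ge Qi$, or else $n_l\ge(P-Q)i$ and $n_0\ge Pi$. In both cases

$$n_0\ge Qi_l,\qquad n_l\ge Pi_l-\frac{n_0}{2N}.$$

Summing over $l$ gives

$$L\ge P\sum_l i_l+\frac{n_0}2\ge(P+2N+10)\sum_l i_l.$$

Since $(1-N/P)(P+2N+10)\ge P+5$, the exponent in 9 is nonpositive. This proves 8.

*Step 4: the embedding.* Define $t:\Omega\to[0,1]^d$ by

$$t_c(\omega)=\sum_{j\ge1}\omega_{c,j}\,\delta_{c,j},\qquad\delta_{c,j}=m^{-4\cdot2^{dj+c}},\qquad 0\le c\le N.$$

We claim that for every Schwartz function $\psi$,

$$\sup_{n,\ a\in\Re^d,\ y\in\Re}\left|\int\psi(y+\langle a,t(\omega)\rangle)\,dT_n\right|<\infty.\tag{10}$$

The case $a=0$ is clear. Otherwise, list the nonzero numbers $a_c\delta_{c,j}$ as $\gamma_1,\gamma_2,\dots$ in order of nonincreasing modulus, and let $\omega_1,\omega_2,\dots$ be the corresponding digits. Prescribing $\omega_1,\dots,\omega_p$ defines a box, which we say has generation $p$. On such a box, $y_p=y+\sum_{j\le p}\gamma_j\omega_j$ is constant.

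Call $p$ *exceptional* if $|\gamma_p/\gamma_{p+1}|<m^2$. The two numbers then come from different rows $c,c'$, and their positions $j,j'$ satisfy

$$\left|\log_m|a_c/a_{c'}|-4(2^{dj+c}-2^{dj'+c'})\right|<2.$$

For given $c,c'$, this determines the nonzero difference of powers of 2, and hence determines $j$ and $j'$. So there are at most $d^2$ exceptional indices.

Let $p$ now be the number of $\gamma_j$ of modulus at least 1. Consider two boxes of generation $p$ that agree in all exceptional digits and first differ at index $j$. Their values of $y_p$ differ by at least

$$|\gamma_j|\Big(1-\frac{m-1}{m^2-1}\Big)\ge\frac12.$$

Consequently the sum of $(1+y_p^2)^{-1}$ over all boxes of generation $p$ is bounded independently of $a$ and $y$. Also, $|\gamma_{p+j}|\le Cm^{-2j}$ for $j\ge1$.

On each box of generation $p$, expand

$$\psi(y+\langle a,t(\omega)\rangle)=\psi(y_p)+\sum_{j\ge1}\big[\psi(y_{p+j})-\psi(y_{p+j-1})\big].$$

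The $j$th bracket is constant on each of $m^j$ smaller boxes, and its modulus is at most $Cm^{-2j}(1+y_p^2)^{-1}$. By 8, the integral over the original box is $O((1+y_p^2)^{-1})$. Summing over these boxes proves 10.

*Step 5: the kernel.* Choose a real $\varphi\in C_c^\infty(-\frac12,\frac12)$ equal to 1 on $[-\frac14,\frac14]$. For a box $R$, let $t_{R,c}$ be the prescribed partial sum of $t_c$, and put

$$\eta_R(t)=\prod_{c:\,n_c\ge1}\varphi\left(\frac{t_c-t_{R,c}}{\delta_{c,n_c}}\right).$$

Since $(m-1)\sum_{j'>j}\delta_{c,j'}<\delta_{c,j}/4$, we have $\eta_R(t(\omega))=1_R(\omega)$. By Lemma 1(b), $\|\eta_R\|_*\le C$.

Each entry of $U_{l,i}$ is a combination of at most $m^{Pi+2N}$ indicators of boxes, with coefficients in $V$. Moreover $\sum_i\beta^{-i}m^{Pi}<\infty$. Replacing each $1_R$ by $\eta_R$ therefore gives a real continuous function $h_l$ on $\Re^d$ with $\|h_l\|_*<\infty$ and $h_l(t(\omega))=k_l(\omega)$.

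Choose a real $\phi\in C_c^\infty(H)$ equal to 1 where $t\in[0,1]^d$ and $1\le\rho\le2$. By Lemma 1(c),

$$\hat f_l(\xi)=[\phi(\xi)+\phi(-\xi)]\,h_l(\xi'/\rho)$$

defines a real, even $f_l\in L^1(\Re^r)$. It belongs to $I(\Gamma)$, where $\Gamma$ is the closed cone

$$\Gamma=\{\rho\,(t(\omega),1):\rho\in\Re,\ k_1(\omega)=\dots=k_N(\omega)=0\}.$$

Take $\chi\in C_c^\infty(1,2)$ with integral 1, and define

$$\Lambda_n(f)=\iint\hat f(\rho t(\omega),\rho)\chi(\rho)\,d\rho\,dT_n=\int f(x)\left[\int\hat\chi(\langle x,(t(\omega),1)\rangle)\,dT_n\right]dx.$$

By 10, these functionals are uniformly bounded on $L^1$. If $\hat f$ vanishes near $\Gamma$, then 6 and the compactness of $\Omega$ give $\Lambda_n(f)=0$ for large $n$. Thus $\Lambda_n(f)\to0$ for every $f\in J(\Gamma)$. On the other hand,

$$\Lambda_n(f_1*\dots*f_N)=\int k_1\cdots k_N\,dT_n,$$

so $f_1*\dots*f_N\notin J(\Gamma)$ by 7.

By polarization, some $K=\pm f_1\pm\dots\pm f_N$ satisfies $K^{*N}\notin J(\Gamma)$. Finally, $\Gamma(K)\supset\Gamma$ implies $J(\Gamma(K))\subset J(\Gamma)$. □

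The kernels $K,K^{*2},K^{*3},\dots$ all have the same Fourier zeros. Theorems 1 and 3 determine how many different closures they can produce.

**Theorem 4.** *For every $K\in L^1(\Re^r)$,*

$$\overline S_1(K)\supset\overline S_1(K^{*2})\supset\dots\supset\overline S_1(K^{*(r-1)})=\overline S_1(K^{*r})=\dots=J(\Gamma(K)).$$

*There is a real, even $K$ for which the first $r-1$ of these spaces are distinct. In particular, the zero cone determines $\overline S_1(K)$ for all integrable kernels when $r=2$, and does not do so for any $r\ge3$.*

**Proof.** Put $\Gamma=\Gamma(K)$. The inclusions hold because each space is a closed dilation-invariant ideal. The ideal $J(\Gamma)$ is also dilation-invariant, and by Theorem 1 it contains $K^{*j}$ for $j\ge r-1$. Together with 1, this gives the equalities.

For $r\ge3$, take $K$ from Theorem 3, and suppose that $K^{*j}\in\overline S_1(K^{*(j+1)})$ for some $j\le r-2$. Every translate of a dilate of $K^{*(j+1)}$ is a convolution of $j+1$ members of $I(\Gamma)$. Convolving with $r-2-j$ further copies of $K$ and applying Theorem 1, we obtain $K^{*(r-2)}\in J(\Gamma)$, a contradiction. □

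## 3 Concluding Remarks

In algebraic terms, we have shown that $I(\Gamma)/J(\Gamma)$ is nilpotent of order at most $r-1$ for every closed cone in $\Re^r$, and that this order is attained. The freedom to vary the smoothing factors is essential. For translates at one fixed width, the result of Parthasarathy and Varma (1991) shows that no finite exponent works, even on the line.

The kernels of Theorem 3 are bounded and real-analytic, because their transforms have compact support. They cannot be radially symmetric in the Euclidean norm, since the zero cone of a nonzero kernel of that kind is contained in $\{0\}$.

We have not determined the best exponent for closures in $L^p$ with $1<p<2$, or for rapidly decreasing kernels.

## Appendix

The norm $\|\cdot\|_*$ dominates the uniform norm and is invariant under rotations. It is lower semicontinuous under pointwise convergence, and it satisfies Minkowski's inequality for pointwise integrals. For continuous functions a fixed countable family of test measures suffices, so the norms integrated below are measurable. In Lemmas 1(a) and 2 the dimension $d$ is arbitrary. For $d=0$ the norm is the absolute value.

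We use the following criterion (Rudin 1962, Theorem 1.9.1). A continuous function $\Phi$ belongs to $B$, with $\|\Phi\|_B\le C$, if and only if $|\int\Phi\,d\tau|\le C\|\hat\tau\|_\infty$ for every finitely supported measure $\tau$. In particular, $\|\cdot\|_B$ also satisfies Minkowski's inequality when the pointwise integral is continuous.

**Lemma 1.** *(a) Let $h(u,t')$ be smooth on $\Re\times\Re^{d-1}$, with $h$, $\partial_uh$ and $\partial_u^2h$ bounded. For every $L>0$,*

$$\|h\|_*\le\frac L2\int\|(1-L^{-2}\partial_u^2)h(u,\cdot)\|_*\,du,$$

*where the norm on the right is taken on $\Re^{d-1}$.*

*(b) If $\psi$ is a Schwartz function and $\ell_1,\dots,\ell_j$ are affine, with $j\le d$, then $\|\psi(\ell_1)\cdots\psi(\ell_j)\|_*\le(\frac12\|\psi-\psi''\|_1)^j$.*

*(c) If $\phi\in C_c^\infty(H)$ and $h$ is continuous with $\|h\|_*<\infty$, then $\phi(\xi)h(t)\in A$ and $\|\phi\,h(t)\|_B\le C_\phi\|h\|_*$.*

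**Proof.** Integration by parts gives

$$h(u,t')=\frac L2\int e^{-L|u-u_0|}\,(1-L^{-2}\partial_u^2)h(u_0,t')\,du_0.$$

If $\tau$ is a test measure on $\Re^d$, the projection of $e^{-L|u-u_0|}\tau$ to $\Re^{d-1}$ is again a test measure. This proves (a). The same identity, applied to each factor with $L=1$, proves (b).

For (c), choose $\chi\in C_c^\infty(0,\infty)$ with $\chi(\rho)=1$ on $\operatorname{supp}\phi$. The transform in $v$ of $\chi(\rho)e^{-|v|/\rho}$ is $2\rho\chi(\rho)/(1+4\pi^2\rho^2\zeta^2)$. This function and its first two $\rho$-derivatives are $O((1+\zeta^2)^{-1})$, so $\chi(\rho)e^{-|v|/\rho}$ belongs to the algebra $A$ of $\Re^2$.

For affine $\ell$, the function $v=\rho\ell(t)$ is linear in $\xi$. Hence the product of $\phi$ with any atom has $B$-norm at most some $C_\phi$. If $\tau$ is finitely supported on $\Re^r$ and $\|\hat\tau\|_\infty\le1$, the image of $C_\phi^{-1}\phi\tau$ under $\xi\mapsto t$ is therefore a test measure. The criterion above gives the bound, and compactly supported members of $B$ belong to $A$. □

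The next lemma is the main estimate. Its exponent is the one that governs the number of cells cut out by $n$ hyperplanes in $\Re^d$. The proof adds a stopping rule and an induction on dimension to the telescoping over scales used by Meyer (1981).

Put $g(u)=(1+u^2)^{-1}$. A *profile* is a smooth map $\Psi:\Re\to\Re^q$ such that $\Psi$ and each of its derivatives are $O(g)$. A point $z\in(\Re^q)^M$ is *admissible* for $\Psi$ if $z_k=\theta_k\Psi(u_k)$ for each $k$, with $\theta_k\ge0$ and $u_k\in\Re$. For such vectors, $|z|$ denotes the sum of the moduli of all coordinates.

**Lemma 2.** *Let $\Psi$ be a profile. Let $F(z,\lambda)$ be smooth in $z\in(\Re^q)^M$ and measurable in a parameter $\lambda$ from a $\sigma$-finite measure space. Suppose that*

$$\int|\partial_z^\alpha F(z,\lambda)|\,d\lambda\le C_{|\alpha|}\tag{11}$$

*for all multi-indices $\alpha$ and all admissible $z$. Let $z(t)=(c_k\Psi(\ell_k(t)))_{k\le M}$, where $c_k>0$ and the $\ell_k$ are affine on $\Re^d$, and put $n=\sum c_k$. Then*

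$$\int\|F(z(\cdot),\lambda)\|_*\,d\lambda\le C(1+n)^d,$$

*where $C$ depends only on $d$, $\Psi$ and the sequence $(C_j)$.*

**Proof.** We use induction on $d$, for all profiles at once. The case $d=0$ is immediate. We suppress $\lambda$ from the notation, and write $\ell_k(t)=\langle a_k,t\rangle+b_k$. Variables with $a_k=0$ are constant and can be frozen without affecting 11. So we may assume that $0<\|a_1\|\le\dots\le\|a_M\|$ in the Euclidean norm.

*Step 1: a decomposition.* Put $s_k=c_1+\dots+c_k$. For $0\le s\le n$, define $\theta_k(s)=\min\{c_k,(s-s_{k-1})_+\}$ and

$$z_s=(\theta_k(s)\Psi(\ell_k))_k,\qquad W_s=\sum_k\theta_k(s)\|a_k\|\,g(\ell_k).$$

For $s_{i-1}<s<s_i$, write $a=\|a_i\|$, so that both $i$ and $a$ depend on $s$. For $R>0$, let $s(R)=\sum_{\|a_k\|\le R}c_k$.

Choose a smooth $\Theta$ equal to 1 on $(-\infty,1]$ and to 0 on $[2,\infty)$, and put $\Theta_1(w)=-w\Theta'(w)$. Follow the quantity $F(z_s)\Theta(W_s/R)$ along the following staircase path. For each $i$, increase $s$ from $s_{i-1}$ to $s_i$ at $R=\|a_i\|$. Then increase $R$ to $\|a_{i+1}\|$, or to infinity if $i=M$. This gives, pointwise in $t$,

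$$F(z)=F(0)+\int_0^nP_s\,ds+\int_0^\infty F(z_{s(R)})\,\Theta_1(W_{s(R)}/R)\,\frac{dR}R,$$

where

$$P_s=\Theta(W_s/a)\,\Psi(\ell_i)\cdot\nabla_{z_i}F(z_s)+g(\ell_i)\,\Theta'(W_s/a)\,F(z_s).$$

Choose $\Xi\in C_c^\infty(\frac12,1)$ with integral 1. Wherever $\Theta_1(W_{s(R)}/R)\ne0$ we have $W_{s(R)}\ge R$, and hence

$$1=\int_0^{s(R)}\Xi(W_s/R)\,\frac aR\,g(\ell_i)\,ds.$$

Inserting this identity and changing the order of integration, we obtain

$$F(z)=F(0)+\int_0^n\left[P_s+\int_a^\infty\frac aR\,Q_{s,R}\,\frac{dR}R\right]ds,\tag{12}$$

where

$$Q_{s,R}=g(\ell_i)\,U,\qquad U=F(z_{s(R)})\,\Theta_1(W_{s(R)}/R)\,\Xi(W_s/R).$$

*Step 2: reduction to slices.* Fix $s$, and choose orthogonal coordinates $(u,t')$ in which $\ell_i=au+b_i$. We will show that, for every $u$, each of

$$\int\|(1-a^{-2}\partial_u^2)P_s(u,\cdot)\|_*\,d\lambda,\qquad\int\!\!\int_a^\infty\|(1-R^{-2}\partial_u^2)Q_{s,R}(u,\cdot)\|_*\,\frac{dR}R\,d\lambda\tag{13}$$

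is at most $Cg(au+b_i)(1+n)^{d-1}$.

This suffices. Apply Lemma 1(a) to $P_s$ with $L=a$, and to $Q_{s,R}$ with $L=R$. Since $a\int g(au+b_i)\,du=\pi$, the norm of the bracket in 12 has $\lambda$-integral at most $C(1+n)^{d-1}$. Integration in $s$ then proves the lemma.

*Step 3: the estimate on a slice.* Put $D=R^{-1}\partial_u$. The factor $g(\ell_i)$ is constant on the slice, and its $D$-derivatives are $O(g(au+b_i))$ because $a\le R$. For the second quantity in 13, it is therefore enough to apply the induction hypothesis to $U$, $DU$ and $D^2U$, with parameter $(\lambda,R)$ and measure $d\lambda\,dR/R$. We verify its assumptions.

Use the profile $\tilde\Psi=(\Psi,\Psi',\Psi'',g,g',g'')$, and write the corresponding variables as $y_k=(y_k^{(0)},y_k^{(1)},y_k^{(2)},v_k^{(0)},v_k^{(1)},v_k^{(2)})$. Put $\gamma_k=D\ell_k$, so that $|\gamma_k|\le\|a_k\|/R$. For $j=0,1,2$, define the linear maps

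$$Z_j(y)=\big(1_{\{\|a_k\|\le R\}}\,\gamma_k^j\,y_k^{(j)}\big)_k,$$

$$w_j(y)=\sum_{\|a_k\|\le R}\frac{\|a_k\|}R\gamma_k^jv_k^{(j)},\qquad\tilde w_j(y)=\sum_{k\le i}\frac{\theta_k(s)}{c_k}\frac{\|a_k\|}R\gamma_k^jv_k^{(j)}.$$

All have norm at most 1. At $y_k=c_k\tilde\Psi(\ell_k)$, they equal $D^jz_{s(R)}$, $D^jW_{s(R)}/R$ and $D^jW_s/R$, respectively. If $y$ is any admissible point for $\tilde\Psi$, then $Z_0$ is admissible for $\Psi$, and

$$|Z_j|+|w_j|+|\tilde w_j|\le Cw_0\qquad(j=1,2).\tag{14}$$

By the chain rule, each of $U,DU,D^2U$ is the value at $y_k=c_k\tilde\Psi(\ell_k)$ of a sum of boundedly many terms

$$F^{(p)}(Z_0)[h_1,\dots,h_p]\ \Theta_1^{(p')}(w_0)\ \Xi^{(p'')}(\tilde w_0)\ \prod_\nu e_\nu.\tag{15}$$

Here each $h_\nu$ is $Z_1$ or $Z_2$, and each $e_\nu$ is one of $w_1,w_2,\tilde w_1,\tilde w_2$. A partial derivative in $y$ of such a term is a sum of terms of the same form, in which the $h_\nu$ and $e_\nu$ may also be vectors and scalars of norm at most 1. The number of terms is bounded in terms of the order of the derivative alone.

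The term 15 vanishes unless $w_0\le2$. By 11,

$$\int|F^{(p)}(Z_0)[h_1,\dots,h_p]|\,d\lambda\le C_p|h_1|\cdots|h_p|.$$

Together with 14, this bounds the $\lambda$-integral of the modulus of 15, uniformly in $R$ and in admissible $y$. The term also vanishes unless $\frac12\le\tilde w_0\le1$. Since $R\,\tilde w_0(y)$ does not depend on $R$, this confines $R$ to a set of $dR/R$-measure at most $\log2$.

Thus 11 holds for the new functions, with constants depending only on $\Psi$ and $(C_j)$. The functions $\ell_k(u,\cdot)$ are affine on $\Re^{d-1}$, and the $c_k$ are unchanged. The induction hypothesis gives the required bound $C(1+n)^{d-1}$.

For $P_s$, take out the factors $\Psi(\ell_i)$ and $g(\ell_i)$, and use the same argument with $R=a$ fixed and without $\Xi$. Multiply the $k$th entries in the definitions of $Z_j$ and $w_j$ by $\theta_k(s)/c_k$. The role of $F$ is played by $F$ or a component of $\nabla_{z_i}F$, and that of $\Theta_1$ by $\Theta'$ or $\Theta$. Either cutoff again forces $w_0\le2$. This bounds the first quantity in 13. □

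**Lemma 3.** *If $k\in\mathcal R$ and $\phi\in C_c^\infty(H)$, then $\|\phi\,e^{2\pi i\mu\rho k(t)}\|_B=o(|\mu|^d)$ as $|\mu|\to\infty$.*

**Proof.** Since $-k\in\mathcal R$, it is enough to let $\mu\to+\infty$. Let $\psi_1,\dots,\psi_q$ be the Schwartz functions that occur in $k$, and fix $\epsilon>0$. Truncating the integrals 2 to a large ball, write $k=k_0+h$. Here $k_0$ has bounded derivatives of every order, and the densities defining $h$ have total $L^1$ norm at most $\epsilon$. Thus $h$ is a pointwise limit of finite sums $\sum_j\pm c_j\psi_{\nu(j)}(\ell_j)$ with $c_j>0$ and $\sum c_j\le\epsilon$.

Put $L=\mu^{2/3}$, and choose real functions as follows:

- $\varphi\in C_c^\infty(\Re^d)$ with $\int\varphi^2=1$;
- $\chi\in C_c^\infty(0,\infty)$ with $\chi(\rho)=1$ on $\operatorname{supp}\phi$;
- $\psi_0\in C_c^\infty(\Re)$ such that $t^\circ=(\psi_0(t_1),\dots,\psi_0(t_d))$ equals $t$ on $\operatorname{supp}\phi$.

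For $y\in\Re^d$ and $\lambda\in\Re$, set

$$G_{y,\lambda}(t)=\varphi(Lt^\circ-y)\,\hat\chi(\lambda-\mu h(t)).$$

With $h$ replaced by one of the finite sums, Lemma 2 applies with profile $(\psi_0,\dots,\psi_q)$, parameter $(y,\lambda)$, and $n\le dL+\epsilon\mu$. Condition 11 holds because all derivatives of $\varphi$ and $\hat\chi$ are integrable. Lower semicontinuity and Fatou's lemma then give

$$\iint\|G_{y,\lambda}\|_*\,dy\,d\lambda\le C(1+dL+\epsilon\mu)^d,\tag{16}$$

with $C$ independent of $\epsilon$ and $\mu$.

Put $E_y(\xi)=\chi(\rho)\varphi(Lt-y)e^{2\pi i\mu\rho k_0(t)}$. By Fourier inversion,

$$\phi\,e^{2\pi i\mu\rho k(t)}=\iint E_y\,e^{2\pi i\lambda\rho}\,\phi\,G_{y,\lambda}(t)\,dy\,d\lambda.\tag{17}$$

Subtracting from $k_0$ its first-order Taylor polynomial at $y/L$ does not change $\|E_y\|_B$, because $\rho$ times an affine function of $t$ is linear in $\xi$. After this subtraction and the invertible linear substitution $\zeta=L\xi'-\rho y$, the function $E_y$ becomes

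$$\chi(\rho)\,\varphi(\zeta/\rho)\,e^{2\pi i\rho\,e_y(\zeta/\rho)}.$$

Here $e_y$ is $\mu$ times the rescaled Taylor remainder. On bounded sets, $e_y$ and each of its derivatives are $O(\mu L^{-2})=O(\mu^{-1/3})$, uniformly in $y$. Hence $\|E_y\|_B$ tends to $\|\chi(\rho)\varphi(\zeta/\rho)\|_B$ uniformly in $y$, and this limit does not depend on $\epsilon$.

By 16, 17 and Lemma 1(c),

$$\limsup_{\mu\to\infty}\mu^{-d}\,\|\phi\,e^{2\pi i\mu\rho k(t)}\|_B\le C\epsilon^d.$$

Since $\epsilon$ is arbitrary, the lemma follows. □
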